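# Preference-based Reinforcement Learning with Optimal Comparison Complexity and No Link Function

Claude

*Autonomous unpublished manuscript*

## Abstract

Most guarantees for Preference-based Reinforcement Learning (PbRL) rely on a known link function that converts comparisons into reward estimates. Xu et al. (2020) assume only that the better of two policies wins with a bias at least proportional to the gap in value. We show that this assumption is enough to find a good policy at the same rate as from noisy numerical ratings of episodes. If values are linear in $d$ features, our algorithm finds an $\varepsilon$-optimal member of any finite policy class $\Pi$ with $\tilde O(d\log|\Pi|/\varepsilon^2)$ comparisons, which is optimal up to logarithmic factors. For tabular problems with deterministic transitions, the minimax comparison complexity is $\tilde\Theta(HSA/\varepsilon^2)$. We also determine the minimax rate under stochastic transitions for learners that use only the outcomes of policy comparisons. Our main tool is a randomly pruned quicksort, which detects whether unresolved near-ties could add up to a large error without paying to resolve them all.

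## 1 Introduction

In PbRL, an agent learns from a rater who reports which of two trajectories is better. The rater's time is expensive, so the number of comparisons is a central measure of cost. Nearly all bounds on this number assume a model of the rater, most often the Bradley–Terry–Luce (BTL) model. The learner can then invert the model, estimate rewards and apply regression. But a real rater may find one pair easy and another pair hard even when the two reward gaps are equal. In that case no link function describes the feedback.

Xu, Wang, Yang, Singh and Dubrawski [1] proposed an assumption that allows such raters: a policy that is better by $\Delta$ wins with probability *at least* $1/2+C_0\Delta$. They gave algorithms that use $\tilde O(H^2SA/\varepsilon^2)$ comparisons in an MDP with $S$ states, $A$ actions and horizon $H$, against a lower bound of $\Omega(SA/\varepsilon^2)$. They left non-tabular problems and regret guarantees open. These gaps lead to one question:

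> **Does finding a near-optimal policy take more comparisons when we have no model of the rater?**

There is reason to expect that it does. Under this assumption, a win probability gives the sign of a value gap and an upper bound on its size. It does not give the size, so regression on the outcomes can be inconsistent. Dynamic programming needs only signs, but it spends each comparison on a single state, although a trajectory contains $H$ decisions.

**Our Contributions.** We show that the answer is no for policy-level comparisons, up to logarithmic factors. Here we treat $C_0$ as a constant.

- For any finite class $\Pi$ with values linear in $d$ features, $\tilde O(d\log|\Pi|/\varepsilon^2)$ comparisons of whole episodes suffice (Theorem 3). This rate cannot be improved even with a known linear link. It does not depend on the number of states or on the horizon, and it needs no stochastic transitivity. Infinite classes need $\tilde O(d^2/\varepsilon^2)$ comparisons.
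- For tabular MDPs with deterministic transitions, the minimax comparison complexity is $\tilde\Theta(HSA/\varepsilon^2)$. If transitions are stochastic and each policy can reach at most $W$ states, it is $\tilde\Theta(\min\{W,H^2\}SA/\varepsilon^2)$ for learners that use only the outcomes of policy comparisons (Corollary 5 and Theorem 6).
- Regret behaves differently. With deterministic transitions, the minimax regret is $\tilde\Theta((HSA)^{1/3}T^{2/3})$ until $T$ is exponential in $H/\log S$ (Theorem 7). So the assumption of [1] permits no regret bound of the form $\mathrm{poly}(S,A,H)\sqrt T$.

**Related Work.** Later analyses of PbRL mostly fit the preference probabilities, using a known link or a known function class [2–6]. Zhang, Wei and Ying [7] avoid reward inference by backward induction with batched comparisons. For an unknown smooth link, [8, 9] find approximately stationary points. The one-sided noise condition also appears in convex optimization [10], where the learner may query a continuum of points.

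The closest algorithmic work concerns *noiseless* comparisons. Kane, Lovett, Moran and Zhang [11] introduced the scheme of sampling points, sorting them, and discarding every point whose status can be inferred. Cohen-Addad et al. [12] used it to optimize a linear function over a finite set. Our outer loop and its symmetry argument follow these papers. Hopkins et al. [13] extend the scheme to classification with persistent noise that is either bounded or controlled on both sides by functions of the gap. In our setting, simply repeating comparisons until the inferences are reliable loses a factor of $d$. Avoiding this loss is our main technical contribution. It borrows the idea of rare, expensive refinements from multilevel Monte Carlo and precision sampling [14–16], and the second-moment method for percolation on trees [17].

## 2 Problem Setup

**MDP Formulation.** We use the setting of [1]. An episode starts at $s_0$ and lasts $H$ steps. The states are partitioned into $H$ layers, and $S$ is their total number in the tabular case. Rewards $r(s,a)\in[0,1]$ are hidden, and every value $v^\pi(s)$ lies in $[0,1]$. Policies are deterministic. We write $v(\pi)=v^\pi(s_0)$.

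A tabular MDP has *reach* at most $W$ if each policy visits at most $W$ states with positive probability from $s_0$. We can always take $W=S$, and we can take $W=H$ when transitions are deterministic.

**Preferences on Trajectories.** The rater prefers $\tau$ to $\tau'$ with probability $1/2+\phi(\tau,\tau')$, independently across queries, where $\phi(\tau,\tau')=-\phi(\tau',\tau)$. To compare two policies at a state $s$, we roll out both from $s$ and query the rater. Let $\phi_s(\pi,\pi')$ be the expectation of $\phi$ over the two rollouts.

**PAC learning and regret.** Given $\varepsilon,\delta\in(0,1/2]$, the learner must return an $\varepsilon$-optimal policy with probability $1-\delta$. Its comparison complexity is the largest number of queries it makes. We call a learner *outcome-only* if, for each query, it chooses two policies and their starting states and retains only the rater's answer. It may know the transitions or learn them separately. The algorithms of [1] use the rater in this way. With known deterministic transitions, every learner is outcome-only.

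In the regret setting, the learner compares two policies $\pi_t,\pi_t'$ at $s_0$ in each of $T$ rounds. Its regret is $\sum_t\big(2v^*(s_0)-v(\pi_t)-v(\pi_t')\big)$.

### 2.1 Preference Probabilities and Features

**Assumption 1** ([1]). There is a known $C_0\in(0,1]$ such that $\phi_s(\pi,\pi')\ge C_0\big(v^\pi(s)-v^{\pi'}(s)\big)$ whenever $v^\pi(s)>v^{\pi'}(s)$.

With deterministic transitions, this covers BTL, Thurstone and noiseless raters, mixtures of them, and bounded noise scales that depend arbitrarily on the pair. Our algorithm uses the assumption only at $s_0$.

**Assumption 2.** Each policy in a finite class $\Pi$ has a known feature vector $x_\pi\in\mathbb R^d$. For some unknown $w$ and $\eta\ge0$, we have $|v(\pi)-\langle w,x_\pi\rangle|\le\eta$ for all $\pi\in\Pi$.

For example, if the return is linear in features of the trajectory, then $x_\pi$ is their expectation under $\pi$, or an estimate of it.

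We may assume $\eta\le1$, since our guarantee is otherwise trivial. We express the features in a 2-approximate barycentric spanner [18]. This is a basis of their span, chosen among them in polynomial time, in which all coordinates lie in $[-2,2]$. Each coordinate of $w$ is then within $\eta$ of a policy value. So from now on $x_\pi\in[-2,2]^d$ and $\|w\|_2\le2\sqrt d$.

**Parameters.** For a sufficiently large absolute constant $c_0$, set

$$L=\Big\lceil c_0\log\frac{d\log(3|\Pi|)}{\varepsilon\delta}\Big\rceil,\qquad m=dL^4,\qquad \gamma=\frac{\varepsilon}{L^{10}},\qquad \lambda=\frac{\gamma^2}{d}.$$

The notation $\tilde O$ hides powers of $L$, of $\log(SAH)$ and of $\log T$. It does not hide $\log|\Pi|$.

**A three-way test.** For policies $z,y$ and a precision $g\le1$, the procedure $\mathrm{Test}(z,y,g)$ compares $z$ with $y$ at $s_0$ a total of $\lceil 2L/(C_0g)^2\rceil$ times. It returns $\succ$ if the empirical bias exceeds $C_0g/2$, returns $\prec$ if the bias is below $-C_0g/2$, and returns $\approx$ otherwise. These answers are *truthful* if, respectively, $v(z)\ge v(y)$, $v(z)\le v(y)$, or $|v(z)-v(y)|\le g$.

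**Proposition 1.** *Under Assumption 1, a test is truthful with probability at least $1-2e^{-L}$.*

## 3 Auditing Ties with a Pruned Quicksort

Suppose we have sorted $m$ policies $z_i$ at precision $\gamma$. Policies tied with the same reference policy form a *bucket*. Let $e_i\in[-\gamma,\gamma]$ be the value of $z_i$ minus the value of its reference. Inferring the value of another policy by linearity incurs an error $\sum_i\beta_ie_i$, for a known vector $\beta$ with $\|\beta\|_2\le1$. This error can be as large as $\gamma\sqrt m$. Sorting at precision $\gamma/\sqrt m$ would remove the problem, but would multiply the cost by $m$.

Algorithm 1 instead checks whether a large error is possible. It runs quicksort on a subsample and raises the precision inside each group of ties. To pay for the higher precision, it abandons most of these groups at random. Its queries do not depend on $\beta$, so one run serves all candidate policies.

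---
**Algorithm 1: Audit**

**Input:** at most $m+1$ policies $z_i$, called *items* (repeats are distinct items), partitioned into buckets.

1. Draw $\sigma$ uniformly from $\{2^{-1},\dots,2^{-L}\}$. Give each item an independent uniform time $t_i\in[0,1]$, and call it a *builder* if $t_i\le\sigma$. Independently, make each item a *scorer* with probability $\sigma$. Ignore items that are neither.
2. Make each bucket a live node of depth $0$ and width $1$. For a node $u$ of width $\Gamma_u$, let $p_u=\min\{1,\Gamma_u^2/\sigma\}$.
3. For each live node $u$ of depth less than $L$ that contains a builder:
   - Take the earliest builder as the pivot. Test each other item of $u$ against it at precision $\gamma\Gamma_u/L$.
   - Divide those items according to the answers into children $u_\succ,u_\prec$ of width $\Gamma_u$ and $u_\approx$ of width $\Gamma_u/L$.
   - Make $u_\succ$ and $u_\prec$ live. Make $u_\approx$ live with probability $p_{u_\approx}/p_u$, using an independent coin.
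4. Return the quadratic form
$$Q(\beta)=\frac1\sigma\sum_{u\text{ live}}\frac1{p_u}\Big(\sum_{\text{scorers }i\in u}\beta_i\Big)^2 .$$

**Cap:** if the number of comparisons is about to exceed $mL^7/(C_0\gamma)^2$, stop and return $Q=0$.

---

**Theorem 2.** *Suppose Assumption 1 holds.*

*(i) With or without the cap, $\mathbb E\operatorname{tr}Q\le(L+1)(m+1)$.*

*(ii) Suppose each bucket $b$ has an interval $I_b$ of length at most $2\gamma$ that contains a number $v_b$ and the values of all its items. For $i\in b$, put $e_i=v(z_i)-v_b$. Fix $\beta$ with $\|\beta\|_2\le1$. Let $\Lambda\ge1$ satisfy $\sum_b|I_b|\le2\gamma\Lambda$, where the sum is over the buckets on which $\beta$ is not identically zero. If*
$$\sum_i\beta_ie_i\ge28L^4\gamma\sqrt\Lambda,$$
*then $Q(\beta)\ge L^5$ with probability at least $1/(500L^2)$.*

Part (ii) says that repeated audits flag any fixed direction with a large error. Part (i) will imply that they flag few of the directions we need. The algorithm does not know the intervals.

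## 4 Combining Elimination and Audits for General PbRL

We present the main algorithm in Section 4.1 and lower bounds in Section 4.2. Section 4.3 compares the results with earlier ones.

### 4.1 Preference-based Audited Sieve (PAS)

Each round of PAS builds a *ruler*, which is a binary search tree of policies called pivots. To *locate* a policy, we start at the root and test it against the current pivot at precision $\gamma$. On $\succ$ or $\prec$ we move to the corresponding child. The search ends when the policy is tied with a pivot or reaches an empty position, which we call a *slot*. The root has depth $0$.

---
**Algorithm 2: PAS**

Set $\mathcal X=\Pi$. Repeat steps 1–4 for $\lceil\log_2(2|\Pi|/\delta)\rceil$ rounds, or until $\mathcal X$ is empty.

1. **Ruler.** Start from an empty tree. Draw $m$ policies independently and uniformly from $\mathcal X$, and locate them in turn. A policy that reaches a slot of depth less than $L$ becomes the pivot there. List the pivots in tree order, from best to worst, as $y_1,\dots,y_J$. Record $y_1$ as a finalist.
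2. **Sample.** Draw $m$ further policies $z_i$ in the same way, and locate them without changing the tree.
   - If $z_i$ is tied with $y_j$, call it *tied* with *anchor* $j(i)=j$.
   - If it reaches the slot between $y_{j-1}$ and $y_j$, call it *loose* with anchor $j(i)=j$.
   - If it reaches one of the two extreme slots, drop it.

   Sort the retained items by increasing anchor, breaking ties with independent uniform labels. Put $\xi_i=x_{z_i}-x_{y_{j(i)}}$.
3. **Audit.** Run Algorithm 1 independently $500L^3$ times on the tied items, with one bucket per anchor. The resulting forms ignore the coordinates of all other items.
4. **Eliminate.** For each $\pi\in\mathcal X$, each $j\le J$, and each prefix $P$ of the sorted list whose anchors are all at most $j$ (the empty prefix included), compute
$$\xi=x_\pi-x_{y_j},\qquad V=\lambda I+\sum_{i\in P}\xi_i\xi_i^\top,\qquad \beta_i=\mathbf 1\{i\in P\}\,\xi_i^\top V^{-1}\xi .$$
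Remove $\pi$ if, for some $(j,P)$, we have $\xi^\top V^{-1}\xi\le1/(16L^2)$ and $Q(\beta)<L^5$ in every audit.

**Output:** the winner of a knockout tournament among the finalists, using tests of precision $\gamma$. On a tie, either policy may advance.

---

Step 4 writes a candidate as a pivot $y_j$ plus a small combination of differences observed at or above $y_j$. The loose differences can account for only half of the distance from $y_j$ to $y_1$. If no audit objects, the tied differences account for little more than the other half. The candidate is then not much better than $y_1$. This reasoning never requires an estimate of the distance itself.

**Theorem 3.** *Suppose Assumption 1 holds at $s_0$ and Assumption 2 holds. With probability at least $1-\delta$, PAS returns a policy $\hat\pi$ with*
$$v(\hat\pi)\ge\max_{\pi\in\Pi}v(\pi)-\varepsilon-L\sqrt d\,\eta .$$
*Its comparison complexity is*
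$$O\Big(\frac{d\log(|\Pi|/\delta)}{C_0^2\varepsilon^2}\,L^{34}\Big).$$

Discretizing the features removes the dependence on $|\Pi|$.

**Corollary 4.** *Suppose Assumption 1 holds at $s_0$. For any policy class whose values are exactly linear in known bounded features of dimension $d$, an $\varepsilon$-optimal member can be found with probability $1-\delta$ using $\tilde O\big(d^2/(C_0\varepsilon)^2\big)$ comparisons.*

For tabular MDPs, we use occupancy measures as features.

**Corollary 5.** *Suppose Assumption 1 holds in a tabular MDP with unknown transitions and a known bound $W$ on the reach. An $\varepsilon$-optimal policy can be found with probability $1-\delta$:*

*(i) without a simulator, using $\tilde O\big(WSA/(C_0\varepsilon)^2\big)$ comparisons of whole episodes and polynomially many environment steps;*

*(ii) with a simulator, using $\tilde O\big(\min\{W,H^2\}SA/(C_0\varepsilon)^2\big)$ comparisons.*

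*Both learners are outcome-only. With deterministic transitions, (i) uses $\tilde O\big(HSA/(C_0\varepsilon)^2\big)$ comparisons and $\tilde O\big(H^2SA/(C_0\varepsilon)^2\big)$ steps.*

### 4.2 Lower Bounds and Regret

In this subsection we assume $A\ge2$, $C_0\le1/4$ and $1+\lceil\log_2S\rceil\le H\le W\le S/4$.

**Theorem 6.** *Let $\varepsilon\le1/8$. There is a family of MDPs with common known transitions, at most $S$ states, reach at most $W$, and the known link $\phi(\tau,\tau')=C_0(r(\tau)-r(\tau'))$, with the following property. Every outcome-only learner that finds an $\varepsilon$-optimal policy with probability $3/4$ on each member has comparison complexity*
$$\Omega\Big(\frac{\min\{W,H^2\}\,SA}{C_0^2\varepsilon^2\log^2S}\Big).$$
*For $W=H$, the transitions are deterministic and the bound holds for all learners.*

The construction adapts the multi-task bandit lower bounds of [19, 20], whose relevance to PbRL was noted in [1]. Its deterministic case has $K^B$ relevant policies with $d=BK$ features, and requires $\Omega\big(KB^2/(C_0\varepsilon)^2\big)$ comparisons. So Theorem 3 is optimal up to logarithmic factors, over the range from $\log|\Pi|\approx\log d$ to $\log|\Pi|\approx d$.

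**Theorem 7.** *There is an absolute constant $c>0$ such that the following holds whenever $HSA/C_0^2\le T\le\exp(cH/\log S)$. Over MDPs with deterministic transitions that satisfy Assumption 1, the minimax expected regret is*
$$\tilde\Theta\big((HSA)^{1/3}(T/C_0)^{2/3}\big).$$
*The lower bound also holds under strong stochastic transitivity and the stochastic triangle inequality, as defined in [1].*

The reason is that losing decisively to a safe policy does not reveal how much value was lost. The learner cannot tell whether exploration is cheap or expensive.

### 4.3 Discussion

**Comparing with numerical feedback.** With noisy ratings of whole episodes, optimal experimental design uses $\tilde O(d\log|\Pi|/\varepsilon^2)$ ratings [21]. Theorem 3 has the same rate. Its dependence on $\eta$ has the $\sqrt d$ factor familiar from misspecified linear bandits [22].

**Comparing with policy search.** The backward induction of [1] uses $\tilde O(H^2SA/\varepsilon^2)$ comparisons of partial trajectories. Theorem 6 shows that this is optimal among outcome-only learners when $W\ge H^2$. For smaller $W$, PAS gains a factor of $H^2/W$. The gain is a factor of $H$ for deterministic transitions.

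**Limitations.** PAS runs in time polynomial in $|\Pi|$, $d$, $1/(C_0\varepsilon)$ and $\log(1/\delta)$. This is polynomial when selecting from a list of candidates, but exponential in $W$ for the class in Corollary 5, whereas the algorithms of [1] run in polynomial time. The power of $L$ is large and has not been optimized. Finally, under stochastic transitions a learner could also use the states visited in the compared rollouts. For such learners, our results place the complexity only between $\tilde\Omega(HSA/\varepsilon^2)$ and $\tilde O(\min\{W,H^2\}SA/\varepsilon^2)$.

## 5 Conclusion

A rater who favors the better policy by a proportional margin is enough to find a near-optimal policy at the minimax rate of linear bandits with numerical feedback. This settles the comparison complexity of the model of [1], up to logarithmic factors, for deterministic transitions and for outcome-only learners in general. The same assumption gives a worse regret rate than numerical feedback. Two questions remain: whether the tabular rate can be attained in polynomial time, and whether observed rollouts reduce the stochastic rate to $\tilde O(HSA/\varepsilon^2)$.

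## Appendix A: Proofs

Since $c_0$ is large, $L$ exceeds any fixed constant. Moreover, each of $m+1$, $1/\lambda$, $1/\delta$ and the number of rounds of PAS is at most $e^{L/100}$. We use these facts without further comment.

### A.1 Proof of Proposition 1

By Hoeffding's inequality, the empirical bias is within $C_0g/2$ of $\phi_{s_0}(z,y)$ except with probability $2e^{-L}$. On this event, the answer $\succ$ implies $\phi_{s_0}(z,y)>0$. Assumption 1 and antisymmetry then give $v(z)\ge v(y)$. The answer $\prec$ is symmetric. The answer $\approx$ implies $C_0|v(z)-v(y)|\le|\phi_{s_0}(z,y)|\le C_0g$. ∎

### A.2 Proof of Theorem 2

**The full forest.** For the analysis, run the splitting procedure on *all* items down to depth $L$, abandoning no node. The pivot $y_u$ of a nonempty node $u$ is its earliest item, and $t_u$ is the time of that item. Nodes of depth $L$ have a pivot but are not split. Let $n_u$ be the number of items in $u$. There are at most $m+1$ nonempty nodes, since their pivots are distinct. Each item belongs to at most $L+1$ nodes.

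The forest and the times are independent of $\sigma$. Given all of these, the scorers and the coins are drawn independently. Call $u$ *open* if all coins on its path succeed. This has probability $p_u$, because roots have $p_u=1$.

Couple the uncapped algorithm with the forest by using the same test answers. A node is then live exactly when it is open and the pivots of its strict ancestors are builders. Times increase along every path. Hence

$$\text{every live node is open, and every open node with }t_u\le\sigma\text{ is live.}\tag{1}$$

**Trace and cost.** By (1),
$$\operatorname{tr}Q\le\sum_i\sum_{u\ni i}\frac{\mathbf 1\{i\text{ is a scorer}\}}{\sigma}\cdot\frac{\mathbf 1\{u\text{ is open}\}}{p_u}.$$
Each term has expectation $1$, which proves (i).

A test at $u$ costs at most $3L^3/(C_0\gamma\Gamma_u)^2$ comparisons, and $u$ is open with probability at most $\Gamma_u^2/\sigma$. Averaging over the coins alone, each builder or scorer therefore costs at most $3L^4/(\sigma C_0^2\gamma^2)$. Given $\sigma$, the expected number of such items is at most $2\sigma(m+1)$. So the expected uncapped cost is at most $12mL^4/(C_0\gamma)^2$, and the cap is triggered with probability at most $12/L^3$.

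**Three properties of the forest.** With probability at least $0.9$, the following all hold.

- (a) Every test in the forest is truthful.
- (b) $\sum_{u\text{ of depth }L}(n_u-1)\Gamma_u^2\le1$, where the sum is over nonempty nodes.
- (c) $t_u\le2L^2/n_u$ for every nonempty node.

There are at most $(m+1)L$ tests, so (a) fails with probability at most $2(m+1)Le^{-L}$.

For (b) and (c), reveal the forest one level at a time. Given the levels above a node, the times of its items are independent and uniform between the parent's pivot time and $1$. For a root, the lower endpoint is $0$. In particular, the pivot is uniform among the node's items.

Consider a node with $n$ items. Since $\phi$ is antisymmetric, we may draw one test answer for every unordered pair before revealing the pivot. In any triple, at most one item beats both others, and at most one loses to both. Therefore
$$\mathbb E\big[n_\succ(n_\succ-1)+n_\prec(n_\prec-1)\big]\le\frac4n\binom n3\le\frac23n(n-1).$$
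Let $Y_k=\sum_{u\text{ of depth }k}n_u(n_u-1)\Gamma_u^2$. Including the middle children gives $\mathbb EY_{k+1}\le(2/3+L^{-2})\mathbb EY_k$. So (b) fails with probability at most $\mathbb EY_L\le(m+1)^2\,0.7^L$.

The time $t_u$ exceeds the parent's time by more than $L/n_u$ with conditional probability at most $e^{-L}$. The probability that this happens at any node is at most $(m+1)e^{-L}$. Otherwise, since ancestors have at least $n_u$ items, we get $t_u\le(L+1)L/n_u$. This gives (c).

Fix a forest and times satisfying (a)–(c). From now on, consider only nonempty nodes in buckets where $\beta$ is not identically zero. Decreasing $\Lambda$ if necessary, assume $\Lambda\le m+1$.

**The increments along the forest are small.** Give each root the interval $I_b$. Give the children $u_\succ$, $u_\prec$, $u_\approx$ of $u$ the intersections of $I_u$ with, respectively,
$$[v(y_u),\infty),\qquad(-\infty,v(y_u)],\qquad\big[v(y_u)-\gamma\Gamma_u/L,\ v(y_u)+\gamma\Gamma_u/L\big].$$
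By (a), $I_u$ contains the values of the items of $u$ and the value of its parent's pivot. For a root, read the latter as $v_b$. Put
$$\nu_u=\frac{|I_u|}{2\gamma},\qquad\theta_u=\frac{v(y_u)-v(y_{\mathrm{parent}(u)})}{2\gamma}.$$
Then $|\theta_u|\le\nu_u\le\Gamma_u$, so $\theta_u^2\le\nu_u\Gamma_u$.

The intervals of $u_\succ$ and $u_\prec$ have disjoint interiors, and $u_\approx$ has width $\Gamma_u/L$. So the sum of $\nu\Gamma$ over the children of $u$ is at most $(1+1/L)\nu_u\Gamma_u$. Write $u\preceq U$ if $u$ is $U$ or a descendant of $U$. Summing over at most $L+1$ levels gives

$$\sum_{u\preceq U}\theta_u^2\le3L\,\Gamma_U^2\quad\text{for every node }U,\qquad\qquad\sum_u\theta_u^2\le3L\Lambda.\tag{2}$$

**A large error is visible at one scale.** Put $c_u=\sum_{i\in u}\beta_i$ and $\alpha_u=\sum_{i\in u}\beta_i^2$. Then

$$\sum_u\alpha_u\le L+1,\qquad c_u^2\le n_u\alpha_u,\qquad\sum_uc_u^2\le(m+1)(L+1).\tag{3}$$

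Telescoping along the path of item $i$ gives $e_i/(2\gamma)=\sum_{u\ni i}\theta_u+\zeta_i$. Here $\zeta_i=0$ if $i$ is a pivot. Otherwise $i$ lies in a node $u$ of depth $L$, and $|\zeta_i|\le\Gamma_u$. By (b), $\|\zeta\|_2\le1$. The hypothesis of (ii) thus implies
$$\sum_u|\theta_uc_u|\ge14L^4\sqrt\Lambda-1.$$

Nodes with $|c_u|<2^{-L/4}|\theta_u|$ contribute at most $1$ to this sum, by (2). Nodes with $|c_u|\ge2^{L/4}|\theta_u|$ contribute at most $1$, by (3). Divide the remaining nodes into at most $L/2+1$ classes, within each of which $|c_u/\theta_u|$ varies by a factor of at most $2$. Some class $G$ has $\sum_{u\in G}|\theta_uc_u|\ge14L^3\sqrt\Lambda$.

Let $M_G=\sum_{u\in G}\theta_u^2$ and $C_G=\sum_{u\in G}c_u^2$. By Cauchy–Schwarz, $M_GC_G\ge196L^6\Lambda$. Together with (2) and (3), this gives $2^{-L}\le M_G/(3L\Lambda)\le1$. So some value of $\sigma$ in the algorithm's grid satisfies
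$$\frac{M_G}{6L\Lambda}\le\sigma\le\frac{M_G}{3L\Lambda}.$$
This value is drawn with probability $1/L$, and we condition on it. We then have

$$\sigma C_G\ge32L^5.\tag{4}$$

Give each $u\in G$ the weight $\omega_u=c_u^2/C_G$. The weights sum to $1$, and the definition of $G$ gives $\omega_u\le4\theta_u^2/M_G$. By (2) and the choice of $\sigma$, every node $U$ satisfies

$$\sum_{u\in G,\ u\preceq U}\omega_u\le\min\Big\{1,\frac{12L\Gamma_U^2}{M_G}\Big\}\le4p_U.\tag{5}$$

**The signal survives subsampling.** Let $G'=\{u\in G:\sigma c_u^2\ge2L^2\alpha_u\}$. By (3) and (4), the nodes outside $G'$ have total weight at most $2L^2(L+1)/(32L^5)\le1/2$.

For $u\in G'$, inequality (3) gives $n_u\ge2L^2/\sigma$. Hence $t_u\le\sigma$ by (c), and by (1) the node is live whenever it is open.

The sum of $\beta_i$ over the scorers in $u$ has mean $\sigma c_u$ and variance at most $\sigma\alpha_u$. Let $F_u$ be the event that its absolute value is at least $\sigma|c_u|/2$. For $u\in G'$, Chebyshev's inequality gives $\Pr[F_u]\ge1-2/L^2\ge1/2$.

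**The signal survives pruning.** Define
$$Z=\sum_{u\in G'}\frac{\omega_u}{p_u}\,\mathbf 1\{u\text{ is open}\}\,\mathbf 1\{F_u\}.$$
Then $\mathbb EZ\ge1/4$, and the uncapped form satisfies $Q(\beta)\ge\sigma C_GZ/4$.

Two nodes $u,u'$ with deepest common ancestor $U$ are both open with probability $p_up_{u'}/p_U$. Nodes in different trees are open independently. Dropping the indicators of $F_u$ and using (5), we obtain
$$\mathbb EZ^2\le1+\sum_{u\in G}\omega_u\sum_{U\succeq u}\frac1{p_U}\sum_{u'\in G,\ u'\preceq U}\omega_{u'}\le1+4(L+1)\le5L.$$
The Paley–Zygmund inequality gives $\Pr[Z\ge1/8]\ge1/(320L)$. On this event, $Q(\beta)\ge L^5$ by (4).

Accounting for the forest, the choice of $\sigma$ and the cap, the overall probability is at least
$$\frac{0.9}{320L^2}-\frac{12}{L^3}\ge\frac1{500L^2}.\qquad∎$$

### A.3 Proof of Theorem 3

The quantities in step 4 satisfy

$$\xi=\sum_i\beta_i\xi_i+\lambda V^{-1}\xi,\qquad\|\beta\|_2^2+\lambda\|V^{-1}\xi\|_2^2=\xi^\top V^{-1}\xi.\tag{6}$$

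Both identities follow from $\sum_{i\in P}\xi_i\xi_i^\top=V-\lambda I$. Let $\pi^*$ maximize $v$ over $\Pi$. We analyze one round, conditionally on the earlier rounds.

**Claim 1.** *Except with probability $e^{-L/4}$, if the round removes $\pi^*$ then $v(y_1)\ge v(\pi^*)-\varepsilon/2-L\sqrt d\,\eta$.*

Steps 1 and 2 use at most $2mL$ tests. By Lemma 8 below, except with probability $e^{-L/3}$, the expected number of items in each slot is at most $2L^2$ given the ruler. By a Chernoff bound, a given slot then receives more than $4L^2$ items with probability at most $e^{-2L^2/3}$. Fix an outcome of steps 1 and 2 in which all tests are truthful and each slot has at most $4L^2$ items. In particular, $v(y_1)\ge\dots\ge v(y_J)$.

Take $\pi=\pi^*$ and a pair $(j,P)$ with $\xi^\top V^{-1}\xi\le1/(16L^2)$. Put
$$R=v(y_1)-v(y_j),\qquad e_i=v(z_i)-v(y_{j(i)}).$$
By (6), we have $\|\beta\|_2\le1/(4L)$, and hence $\|\beta\|_1\le L\sqrt d/4$. Also $|\langle w,\lambda V^{-1}\xi\rangle|\le2\sqrt{d\lambda}=2\gamma$. Assumption 2 now gives

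$$v(\pi^*)-v(y_j)\le\sum_i\beta_ie_i+2\gamma+2\eta(1+\|\beta\|_1)\le\sum_i\beta_ie_i+2\gamma+L\sqrt d\,\eta.\tag{7}$$

*Loose items.* A loose item with anchor $k$ was tested against both $y_{k-1}$ and $y_k$, so $0\le e_i\le v(y_{k-1})-v(y_k)$. Within one slot, $\sum|\beta_i|\le2L\|\beta\|_2\le1/2$. Only anchors $k\le j$ occur in $P$. So the loose items contribute at most $R/2$ to (7).

*Tied items.* Let $I'_k$ be the closed interval of values consistent with the search path leading to $y_k$. Put $I_k=I'_k\cap[v(y_k)-\gamma,v(y_k)+\gamma]$. This interval contains $v(y_k)$ and the values of all items tied with $y_k$.

Pivots of equal depth are separated by a common ancestor, so their intervals have disjoint interiors. For $k\le j$, all the $I_k$ lie in $[v(y_j)-\gamma,v(y_1)+\gamma]$. There are at most $L$ depths, so $\sum_{k\le j}|I_k|\le L(R+2\gamma)$.

Apply Theorem 2(ii) to the tied coordinates of $\beta$, with $\Lambda=L(R+2\gamma)/(2\gamma)$. Its threshold is
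$$28L^4\gamma\sqrt\Lambda=\sqrt{392L^9\gamma\,(R+2\gamma)}\le R/2+\gamma+196L^9\gamma.$$
If the tied items contribute at least this threshold, then all audits give $Q(\beta)<L^5$ with probability at most $(1-1/(500L^2))^{500L^3}\le e^{-L}$. Take a union bound over the at most $m(m+1)$ pairs $(j,P)$.

The failure events above have total probability at most $e^{-L/4}$. Outside them, any pair that removes $\pi^*$ satisfies
$$v(\pi^*)\le v(y_j)+R+(196L^9+3)\gamma+L\sqrt d\,\eta\le v(y_1)+\varepsilon/2+L\sqrt d\,\eta.$$
This proves Claim 1.

**Claim 2.** *In expectation, the round removes at least half of $\mathcal X$.*

Draw an additional policy $z_0$ uniformly from $\mathcal X$, independently of the round. It suffices to show that $z_0$ is removed with probability at least $1/2$.

Fix a ruler that satisfies Lemma 8. For the analysis only, locate $z_0$ and give it a tie-breaking label. The items $0,\dots,m$, with their locations and labels, are independent and identically distributed. Item $0$ is dropped with probability at most $4L^2/m\le4/L^2$.

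Sort the retained items among all $m+1$. For each retained item $i$, define $\ell_i$ and $\beta^{(i)}$ from its predecessors as in Lemma 9. Call $i$ *light* if it is retained and $\ell_i\le1/(16L^2)$. By Lemma 9(i), at most $16dL^3=16m/L$ retained items are not light. By exchangeability, item $0$ is one of these with probability at most $16/L$.

Let $Q^+$ be an uncapped audit of the tied items in the enlarged list. Exchangeability, Lemma 9(ii) and Theorem 2(i) give
$$\mathbb E\big[\mathbf 1\{0\text{ is light}\}\,Q^+(\beta^{(0)})\big]=\frac1{m+1}\mathbb E\sum_{i\text{ light}}Q^+(\beta^{(i)})\le6(L+1).$$

We transfer this bound to a real audit $Q$, which omits item $0$. Couple the two runs by sharing all randomness not specific to item $0$. If item $0$ is not tied, the uncapped runs coincide. If it is tied, then independently with probability $1/2$ its time exceeds $1/2$, so it is not a builder and does not affect the other items. Since $\beta^{(0)}_0=0$, the uncapped forms then agree at $\beta^{(0)}$. The cap can only decrease $Q$. Therefore
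$$\mathbb E\big[\mathbf 1\{0\text{ is light}\}\,Q(\beta^{(0)})\big]\le12(L+1).$$
By Markov's inequality, the probability that item $0$ is light and some audit has $Q(\beta^{(0)})\ge L^5$ is at most $6000(L+1)/L^2$.

The predecessors of item $0$ form a prefix of the real list, and their anchors are at most $j(0)$. With this prefix and $j=j(0)$, step 4 computes exactly $\ell_0$ and $\beta^{(0)}$ for $\pi=z_0$. So $z_0$ survives with probability at most
$$e^{-L/3}+\frac4{L^2}+\frac{16}L+\frac{6000(L+1)}{L^2}\le\frac12 .$$
This proves Claim 2.

**Completing the proof.** By Claim 2, the expected final size of $\mathcal X$ is at most $\delta/2$. Hence $\pi^*$ is removed in some round with probability at least $1-\delta/2$.

With probability at least $1-\delta/2$, the conclusion of Claim 1 holds in every round and all tournament tests are truthful. The tournament has at most $L$ levels. The best remaining value drops by at most $\gamma$ per level, so the total loss is at most $L\gamma\le\varepsilon/2$. This proves the guarantee on $v(\hat\pi)$.

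Each round uses $O\big(mL^{10}/(C_0\gamma)^2\big)=O\big(dL^{34}/(C_0\varepsilon)^2\big)$ comparisons. There are $O(\log(|\Pi|/\delta))$ rounds, and the tournament adds at most one test per round. ∎

### A.4 Proofs of Corollaries 4 and 5

**Corollary 4.** A bounded feature set has a 2-approximate barycentric spanner: take a basis whose absolute determinant is at least half the supremum, and apply Cramer's rule. In these coordinates $\|w\|_\infty\le1$. Partition $[-2,2]^d$ into cubes of side at most $\varepsilon/(2d)$, and keep one policy from each occupied cube. This loses at most $\varepsilon/2$ in value and leaves $\exp(O(d\log(d/\varepsilon)))$ policies. Apply Theorem 3 with accuracy $\varepsilon/2$. ∎

**Corollary 5(i).** Let $\Pi$ consist of the policies that play a fixed default action outside at most $W$ states. Then $|\Pi|\le(SA+1)^W$. This class contains a policy that is optimal at $s_0$, because actions at unvisited states do not affect the value.

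We use the following result of Jin et al. [23, Theorem 3.3 and Lemma 3.6]. With $\mathrm{poly}(S,A,H,1/\eta,\log(1/\delta))$ reward-free episodes, one can compute a transition model such that, with probability $1-\delta/2$, the model value of every policy is within $\eta$ of its true value, for every reward function with values in $[0,1]$.

Let $x_\pi$ be the state-action occupancy measure of $\pi$ in this model. Then Assumption 2 holds with $d=SA$ and $w=r$. Apply Theorem 3 with parameters $\varepsilon/2$ and $\delta/2$, taking $\eta=\varepsilon/(2L\sqrt{SA})$.

With deterministic transitions, $SA$ episodes reveal all reachable transitions, since each episode can go to a reachable pair that has not been tried. We then have $\eta=0$ and $W=H$. Each comparison takes $2H$ steps. ∎

**Corollary 5(ii).** If $W\le H^2$, use (i). Otherwise run the backward induction PPS of [1]. At each state, compare the $A$ actions, each followed by the policy already chosen for the later layers. Use a knockout tournament with tests from that state at precision $\varepsilon/(H\lceil\log_2A\rceil)$. All tests are truthful with probability at least $1-\delta$. Each layer then adds at most $\varepsilon/H$ to the suboptimality. The total cost is $\tilde O\big(H^2SA/(C_0\varepsilon)^2\big)$. ∎

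### A.5 Proof of Theorem 6

**Construction.** Put $B=\lfloor(H-1)/\lceil\log_2S\rceil\rfloor$ and $n=\lfloor W/H\rfloor$. Let $k$ be the largest power of two with $nB(2k-1)\le S/2$, and put $K=kA$. By maximality, $nBK\ge SA/8$.

There are $B$ stages, each with $n$ *tasks*. A task is a complete binary tree of states with $k$ leaves. At an internal state, one action goes left and the others go right. A leaf together with an action is an *option*, so a task has $K$ options. After choosing an option, the agent moves to the root of a uniformly random task in the next stage. A zero-reward chain after the last stage fills the horizon.

At $s_0$, one *safe* action pays $\rho\in[0,1]$ and enters a separate zero-reward chain. Every other action leads to the root of a uniformly random task in the first stage. The MDP has at most $S/2+2H\le S$ states and reach at most $nH\le W$. It is deterministic when $n=1$.

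Each task $j$ has an independent, uniformly random hidden option $o_j$, which pays $\Delta/B$ for some $\Delta\le1$. All other rewards are zero. Let $f(\pi)$ be the fraction of tasks in which $\pi$, started at the task's root, selects $o_j$. A policy that is not safe has value $\Delta f(\pi)$. Under the linear link, all win probabilities lie in $[1/4,3/4]$.

**Each task is hard to guess.** Let $c_1=1/50000$ and
$$N_\Delta=\frac{c_1KB^2\min\{n^2,nB\}}{C_0^2\Delta^2}.$$
Let $Y$ be the transcript, including internal randomness, of an outcome-only learner that makes at most $N_\Delta$ queries. For each $j$, let $\hat o_j$ be a possibly randomized guess based on $Y$ and the other hidden options $o_{-j}$. We claim that

$$\frac1{nB}\sum_j\Pr[\hat o_j=o_j]\le\frac58.\tag{8}$$

Let $N_j$ count the queries with a rollout that starts inside task $j$. Since $\sum_jN_j\le2N_\Delta$, at most a $1/16$ fraction of the tasks have $N_j>32N_\Delta/(nB)$.

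Fix $j$ and $o_{-j}$, and stop the learner just before $N_j$ would exceed this limit. Let $\mathbb P_o$ be the law of the stopped transcript when $o_j=o$. Let $\mathbb P_0$ be its law when task $j$ pays nothing.

For a query, let $q(o)$ and $q'(o)$ be the probabilities that its two rollouts choose option $o$ of task $j$. We have $\sum_oq(o)^2\le1$ if the rollout starts inside task $j$, and $\sum_oq(o)^2\le1/n^2$ otherwise. The win probabilities under $\mathbb P_0$ and $\mathbb P_o$ differ by $C_0\Delta|q(o)-q'(o)|/B$. For Bernoulli means in $[1/4,3/4]$, the KL divergence is at most $16/3$ times the squared difference. The chain rule gives
$$\frac1K\sum_o\mathrm{KL}(\mathbb P_0\|\mathbb P_o)\le\frac{32\,C_0^2\Delta^2}{3KB^2}\Big(\frac{N_\Delta}{n^2}+\frac{32N_\Delta}{nB}\Big)\le352c_1\le\frac1{128}.$$
By Pinsker's and Jensen's inequalities, a guess from the stopped transcript is correct with probability at most $1/K+1/16\le9/16$. Undoing the stopping adds at most $1/16$ on average over $j$. This proves (8).

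**Conclusion.** Take $\rho=0$ and $\Delta=8\varepsilon$. An $\varepsilon$-optimal policy has $f\ge7/8$. A learner that succeeds with probability $3/4$ therefore has $\mathbb Ef(\hat\pi)\ge21/32>5/8$. By (8), its comparison complexity exceeds
$$N_\Delta=\frac{c_1\,(nBK)\min\{nB,B^2\}}{64\,C_0^2\varepsilon^2}.$$
The theorem follows from $nBK\ge SA/8$, $B=\Omega(H/\log S)$ and $n\ge W/(2H)$. ∎

### A.6 Proof of Theorem 7

**Upper bound.** Run the learner of Corollary 5(i) with $\varepsilon=\frac12\big(HSA/(C_0^2T)\big)^{1/3}$ and $\delta=1/T$. In any remaining rounds, play its output against itself. The expected regret is $\tilde O\big(SA+HSA/(C_0\varepsilon)^2+\varepsilon T\big)$, which has the stated order.

**Lower bound.** Use the construction of Section A.5 with $n=1$ and $\Delta=\big(c_1KB^2/(C_0^2T)\big)^{1/3}$. Since $KB^2\le HSA$, we have $\Delta\le1/2$. Also $N_\Delta=T\Delta$. For small enough $c$, we have $\log(T+1)\le B/1600$. Consider two worlds with the same distribution of hidden options.

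- In world I, $\rho=1$ and the link is linear.
- In world II, $\rho=3\Delta/4$. On whole episodes, $\phi(\tau,\tau')=C_0\big(\psi(r(\tau))-\psi(r(\tau'))\big)$, where $\psi(t)=t+(1-\rho)\mathbf 1\{t\ge\rho\}$. On partial trajectories, the link is linear.

In both worlds, the bias at each state is $C_0$ times a difference of utilities that grow at least as fast as value. So Assumption 1, strong stochastic transitivity and the stochastic triangle inequality all hold.

Call a policy *good* if it is not safe and has $f\ge3/4$. The safe policy has utility $1$ in both worlds. Hence every comparison that involves no good policy has the same law in the two worlds.

Call a round *exploratory* unless both policies are safe. The other rounds return fair coins, which we treat as internal randomness. In world I, let $Y$ be the transcript up to the end of the first $\lfloor N_\Delta\rfloor$ exploratory rounds, or of all $T$ rounds if there are fewer. Let $\mathcal L$ contain the non-safe policies in $Y$ together with one fixed non-safe policy. Then $|\mathcal L|\le T+1$.

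We bound $\max_{\mathcal L}f$ by exponential weighting, as in [24]. Draw $\pi\in\mathcal L$ with probability proportional to $\exp(Bf(\pi)/32)$. This distribution has entropy at most $\log|\mathcal L|$, so
$$\mathbb Ef(\pi)\ge\mathbb E\max_{\mathcal L}f-\frac{32\log(T+1)}B\ge\mathbb E\max_{\mathcal L}f-\frac1{50}.$$
Deleting task $j$'s term from the exponent changes each probability by a factor of at most $e^{1/32}$. The modified distribution depends only on $Y$ and $o_{-j}$, so the option it selects in task $j$ is a guess covered by (8). Thus $\mathbb Ef(\pi)\le\frac58e^{1/32}$, and $\mathbb E\max_{\mathcal L}f\le2/3$. By Markov's inequality, $\mathcal L$ contains no good policy with probability at least $1/9$.

Suppose that in world I there are more than $N_\Delta$ exploratory rounds with probability at least $1/18$. Each costs at least $1-\Delta\ge1/2$, so the expected regret in world I is at least $T\Delta/36$.

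Otherwise, with probability at least $1/18$, no good policy is played in any of the $T$ rounds in world I. This event has the same probability in world II, where it forces a cost of at least $\Delta/2$ in every round. The expected regret in world II is then at least $T\Delta/36$.

In either case, $KB^2=\Omega(HSA/\log S)$ gives the stated lower bound. ∎

## Appendix B: Auxiliary Lemmas

**Lemma 8.** *With probability at least $1-e^{-L/3}$ over step 1 of PAS, a fresh uniform policy from $\mathcal X$ reaches each slot of the ruler with probability at most $2L^2/m$.*

*Proof.* Imagine continuing the insertions forever. For a position $u$, let $q_u$ be the probability that the search for a fresh policy reaches $u$. It is determined by the pivots above $u$. If $u$ has depth less than $L$ and $q_u>0$, its pivot has the law of a fresh policy conditioned on reaching $u$.

Draw three independent policies from this law and test each pair. A specified one beats both others with probability at most $1/3$, and loses to both with probability at most $1/3$. Hence the children of $u$ satisfy $\mathbb E[q_{u_\succ}^2+q_{u_\prec}^2]\le\frac23q_u^2$, given the pivots above $u$. It follows that some position of depth $L$ has $q_u>1/m$ with probability at most $m^2(2/3)^L$.

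Once the parent of $u$ is filled, the wait until $u$ is filled is geometric with parameter $q_u$. It exceeds $2L/q_u$ with probability at most $e^{-L}$. At most $mL$ positions of depth less than $L$ have $q_u\ge1/m$. So, except with probability $mLe^{-L}$, none of them waits this long.

Outside these two events, a position with $q_u>2L^2/m$ has depth less than $L$. Its ancestors are reached with probability at least $q_u$. It is therefore filled within $L\cdot2L/q_u<m$ insertions, and is not a slot. ∎

Part (i) of the next lemma is the standard elliptical potential bound [21].

**Lemma 9.** *Let $\xi_1,\dots,\xi_n\in[-4,4]^d$ with $n\le m+1$. Put*
$$V_i=\lambda I+\sum_{k<i}\xi_k\xi_k^\top,\qquad\ell_i=\xi_i^\top V_i^{-1}\xi_i,\qquad\beta^{(i)}_k=\mathbf 1\{k<i\}\,\xi_k^\top V_i^{-1}\xi_i.$$

*(i) $\sum_i\min\{1,\ell_i\}\le dL$.*

*(ii) Every positive semidefinite quadratic form $Q$ on $\mathbb R^n$ satisfies $\sum_{i:\ell_i\le1}Q(\beta^{(i)})\le6\operatorname{tr}Q$.*

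*Proof.* Since $\det V_{i+1}=(1+\ell_i)\det V_i$, we have
$$\sum_i\min\{1,\ell_i\}\le2\sum_i\log(1+\ell_i)\le2d\log\Big(1+\frac{16(m+1)}\lambda\Big)\le dL.$$

For (ii), let $\mathbf e_i$ be the standard basis of $\mathbb R^n$, and put $g_i=(\xi_i/\sqrt\lambda,\ \mathbf e_i)\in\mathbb R^{d+n}$. By (6),
$$\bar g_i:=g_i-\sum_{k<i}\beta^{(i)}_kg_k=\big(\sqrt\lambda\,V_i^{-1}\xi_i,\ \mathbf e_i-\beta^{(i)}\big),\qquad\|\bar g_i\|_2^2=1+\ell_i.$$
For $k<i$, we have $\langle\bar g_i,g_k\rangle=\xi_k^\top V_i^{-1}\xi_i-\beta^{(i)}_k=0$. So the vectors $\bar g_i$ are mutually orthogonal.

For a unit vector $a\in\mathbb R^n$, Bessel's inequality applied to $(0,a)$ gives $\sum_{i:\ell_i\le1}\langle\mathbf e_i-\beta^{(i)},a\rangle^2\le2$. Hence
$$\sum_{i:\ell_i\le1}\langle\beta^{(i)},a\rangle^2\le2\|a\|_2^2+2\cdot2=6.$$
Summing over the eigenvectors of $Q$, weighted by their eigenvalues, proves (ii). ∎
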